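\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}[theorem]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pos}{\mathrm{pos}}

\title{On the Worst-case Waste of the Sum-of-Squares Algorithm for Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sum of Squares algorithm packs items of integer size into bins of capacity
$B$, and is known to waste little space on many random lists. We show that this
is a worst-case phenomenon. If a list can be packed off-line, in its given order,
with at most $k$ partially filled bins at any time, then the algorithm never has
more than $13^Bk$ of them, however long the list is. We also show that a factor
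$2^{\Omega(B)}$ is necessary for every on-line algorithm, even a randomized one.
The best competitive ratio for peak waste is therefore $2^{\Theta(B)}$. For fixed
$B$, the known expected waste bounds of $O(\sqrt n)$ for perfectly packable
distributions and $O(\log n)$ for bounded waste distributions follow, and we
extend them to sums of $r$th powers for every $r>1$.
\end{abstract}

\section{Introduction}

An instance of bin packing consists of a capacity $B$ and a list $L$ of $n$
items. In this paper $B\ge2$ is an integer and all item sizes lie in
$\{1,\dots,B\}$. The items must be assigned to bins so that the {\em level} of
each bin, the sum of the sizes in it, is at most $B$. An algorithm is
{\em on-line} if it assigns the items irrevocably in list order, knowing neither
the later items nor the length of the list. We write $A(L)$ for the number of bins
that algorithm $A$ uses, $OPT(L)$ for the least possible number, and $s(L)$ for
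the total size of the items. The {\em waste} of $A$ is $A(L)-s(L)/B$. A bin is
{\em partial} if its level is strictly between $0$ and $B$.

Let $n_h$ be the current number of bins of level $h$. The {\em Sum of Squares}
algorithm (SS) of~\cite{CJK99} puts each item where it makes
$\sum_{h=1}^{B-1}n_h^2$ smallest. Ties may be broken arbitrarily. Its reputation
rests on its average-case behavior. Describe the contents of a full bin by the
vector that counts its items of each size, and let $\Lambda$ be the cone generated
by these vectors. A distribution of sizes is {\em perfectly packable} if its
probability vector lies in $\Lambda$. It has {\em bounded waste} if all nearby
probability vectors with the same support lie in $\Lambda$ too. The optimal
expected waste in these two cases is $O(\sqrt n)$ and $O(1)$~\cite{CW90}, and that
of SS is $O(\sqrt n)$ and $O(\log n)$~\cite{sumsq}.

The published worst-case bounds are much weaker. The asymptotic ratio of $SS(L)$
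to $OPT(L)$ was placed between $2$ and $3$ in~\cite{sumsq}, and Csirik, Johnson
and Kenyon~\cite{CJK05} lowered the upper bound to $25/9$. No bound on this ratio
can explain why the waste of SS is so often sublinear. We give a worst-case bound
that does.

Any packing of $L$, including one chosen off-line, can be built up one item at a
time in list order. Its {\em width} is the largest number of partial bins present
at any one time. Let $\omega(L)$ be the least width of a packing of $L$.

\begin{theorem}\label{thm:upper}
For all lists $L$, the SS packing has width at most $13^B\omega(L)$. In
particular,
$$SS(L)~\le~\frac{s(L)}{B}+13^B\,\omega(L).$$
\end{theorem}

The factor does not depend on the length of the list. Its exponential dependence
on $B$ is shared by all on-line algorithms.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for all sufficiently
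large $B$ and all $k\ge B^2$. For every randomized on-line algorithm $A$ there is
a list $L$ that has a packing of width at most $k$ in which all bins end up full,
and for which
$$E[A(L)]~\ge~OPT(L)+2^{c_0B}k.$$
\end{theorem}

A partial bin contributes between $1/B$ and $1$ to the waste. The width of a
packing is thus within a factor $B$ of its {\em peak waste}, the largest waste it
has at any time. So the best competitive ratio for peak waste is $2^{\Theta(B)}$,
and SS attains it up to the constant in the exponent.

Squares are not essential to the upper bound.

\begin{theorem}\label{thm:powers}
Fix $B$, a real $r>1$ and positive weights $\alpha_1,\dots,\alpha_{B-1}$. Let $A$
pack each item so as to minimize $\sum_h\alpha_hn_h^r$. Then the packing of $A$
has width $O(\omega(L))$ for all lists $L$, with a constant that depends only on
$B$, $r$ and the weights.
\end{theorem}

\begin{coro}\label{cor:average}
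Fix $B$ and let $A$ be as in Theorem~\ref{thm:powers}.
{\rm(a)} If the distribution of each item, conditional on the earlier items, is
perfectly packable, then $A$ has expected waste $O(\sqrt n)$.
{\rm(b)} If the items are drawn independently from a fixed bounded waste
distribution, then $A$ has expected waste $O(\log n)$.
\end{coro}

For SS these rates were proved in~\cite{sumsq}, and the constant obtained there
in (a) is much better than ours. Other objective functions are studied
in~\cite[Section~8]{sumsq}. To our knowledge, the $O(\sqrt n)$ rate was open for
$1<r<2$.

Theorem~\ref{thm:upper} says little about lists whose optimal waste is large.
These can be handled by giving SS imaginary items of size 1, a device
from~\cite[Section~6]{sumsq}. Let $OPT_k(L)$ be the least number of bins in an
off-line packing in which, at any time, at most $k$ bins have received some but
not all of their items. This is the off-line bounded-space optimum
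(see~\cite{CSW11}), and $OPT_\infty=OPT$.

\begin{theorem}\label{thm:space}
For each $\kappa\in\{1,2,\dots,\infty\}$ there is a deterministic on-line
algorithm $A_\kappa$ (not claimed to be efficient) such that, for all lists $L$
and all integers $1\le k\le\kappa$,
$$A_\kappa(L)~\le~OPT_\kappa(L)+4B\,13^B\bigl(k+OPT_k(L)-OPT_\kappa(L)\bigr).$$
\end{theorem}

With $\kappa=k$ this gives $A_k(L)\le OPT_k(L)+2^{O(B)}k$. By
Theorem~\ref{thm:lower}, an additive term $2^{\Omega(B)}k$ is necessary when
$k\ge B^2$.

\smallskip
{\bf Discussion.}
The upper bounds rest on the perceptron cycling theorem of Block and
Levin~\cite{BL70}, which Amaldi and Hauser~\cite{AH05} made quantitative. It says
that a walk with finitely many possible steps stays bounded if the inner product
of each step with the current position is bounded above. We prove the two versions
that we need. The natural walk to consider is the difference between the level
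counts of SS and those of the off-line packing. This fails, because the off-line
packing may add an item to a level at which SS has no bin.

For general greedy processes the obstacle is real. Take two nonnegative counters,
initially zero, and alternately offer a choice of increments from
$\{(0,0),(1,0)\}$ and from $\{(-1,0),(0,1)\}$. One can keep both counters at most
1, yet greedily minimizing the sum of squares drives the second to infinity. The
main point of our proof is that this cannot happen in bin packing
(Lemmas~\ref{lem:super} and~\ref{lem:drop}). As a result, each partial off-line
bin can be treated as a single item that SS has packed ahead of time.

The closest earlier result that we know in spirit is the deterministic bound of
Sharifnassab, Tsitsiklis and Golestani~\cite{STG} for Max-Weight scheduling. It is
stated in terms of the deviation of the arrivals from a fixed rate. For bin
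packing, Gupta and Radovanovi\'c~\cite{GR20} gave rules based on level counts whose
expected excess over the optimum is $O(\sqrt n)$ for every discrete distribution.

Our lower bound borrows three ideas: the perpendicular moves of balancing
games~\cite{Spe77}, the description of exponentially many plane directions by few
linear relations~\cite{BN01}, and the use of convexity to exclude unwanted
sums~\cite{Beh46}. The bases of the exponentials in Theorems~\ref{thm:upper}
and~\ref{thm:lower} are far apart, and we have not tried to optimize them.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The first part of the proof also serves for Theorem~\ref{thm:powers}, so let the
algorithm minimize $\Phi(x)=\sum_h\alpha_h|x_h|^r$. Here $x=(n_1,\dots,n_d)$ is
the {\em profile} of its packing and $d=B-1$. For SS we take
$\Phi(x)=\|x\|^2/2$. Norms are Euclidean unless marked otherwise.

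Let $e_1,\dots,e_d$ be the unit vectors and put $e_0=e_B=0$. For $h\ge0$, $s\ge1$
and $h+s\le B$, the {\em move} of size $s$ from level $h$ adds the vector
$e_{h+s}-e_h$ to the profile. It is {\em legal} at $x$ if $h=0$ or $x_h>0$. Let
$g=\nabla\Phi(x)$ and $g_0=g_B=0$. Then $g\ge0$, and $g_h=0$ whenever $x_h=0$.

Let $u_x(s)$ be a legal move $u$ of size $s$ that minimizes $g\cdot u$, with ties
broken by a fixed rule. Call $c_x(s)=g\cdot u_x(s)$ the {\em price} of size $s$.
We have $u_x(B)=0$, and we set $u_x(0)=0$ and $c_x(0)=0$.

\begin{lemma}\label{lem:super}
If $s+s'\le B$, then $c_x(s)+c_x(s')\le c_x(s+s')$.
\end{lemma}

{\bf Proof.}
This is a two-item form of the reordering argument
in~\cite[Claim~2.2.1]{sumsq}. Assume $s,s'\ge1$ and let $u_x(s+s')$ start from
level $h$. If $x_{h+s}>0$, that move is the sum of a legal move of size $s$ from
$h$ and a legal move of size $s'$ from $h+s$, and we are done. The case
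$x_{h+s'}>0$ is symmetric. Otherwise $g_{h+s}=g_{h+s'}=0$. The moves of sizes $s$
and $s'$ from $h$ are both legal, and so
$$c_x(s)+c_x(s')\le-2g_h\le g_{h+s+s'}-g_h=c_x(s+s').\quad\square$$

Let $\delta(x)$ be the maximum of $\Phi(x+u)-\Phi(x)-g\cdot u$ over all moves $u$.
By convexity $\delta(x)\ge0$, and for SS we have $\delta(x)\le1$. Suppose that the
algorithm packs an item of size $s$ by the move $a$. Then
\begin{equation}\label{eq:greedy}
g\cdot a\le\Phi(x+a)-\Phi(x)\le\Phi(x+u_x(s))-\Phi(x)\le c_x(s)+\delta(x).
\end{equation}
The move $a$ may occupy an empty level and thereby make new moves legal. The next
lemma says that these are never much cheaper than the old ones.

\begin{lemma}\label{lem:drop}
Let $a$ be the move made by the algorithm at $x$. Every move $u$ of size $s'$ that
is legal at $x+a$ satisfies $g\cdot u\ge c_x(s')-\delta(x)$.
\end{lemma}

{\bf Proof.}
This is clear if $u$ is legal at $x$. Otherwise $u$ starts from the level at which
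$a$ ends. Then $a+u$ is a move of size $s+s'$ that is legal at $x$, where $s$ is
the size of $a$. By Lemma~\ref{lem:super} and (\ref{eq:greedy}),
$$c_x(s)+c_x(s')\le c_x(s+s')\le g\cdot a+g\cdot u
\le c_x(s)+\delta(x)+g\cdot u.\quad\square$$

Fix a packing $P$ of $L$ of width $k=\omega(L)$. If $k=0$ then all items have size
$B$ and there is nothing to prove, so let $k\ge1$. After any number of items, let
$x$ be the algorithm's profile and let $\ell_b$ be the level of bin $b$ of $P$.
Define
\begin{equation}\label{eq:z}
z=x-\sum_b u_x(\ell_b).
\end{equation}
Only partial bins contribute, so the sum has at most $k$ nonzero terms. Initially
$z=0$.

Suppose that the next item has size $s$, that the algorithm packs it by the move
$a$ to reach $x'=x+a$, and that $P$ adds it to a bin of level $\ell$. We update
$z$ in several steps. First we replace the leading $x$ in (\ref{eq:z}) by $x'$,
and the term $u_x(\ell)$ of that bin by $u_x(\ell+s)$. This step is
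$$v=a+u_x(\ell)-u_x(\ell+s),$$
and $g\cdot v\le\delta(x)$ by (\ref{eq:greedy}) and Lemma~\ref{lem:super}. Then,
for one partial bin of $P$ at a time, we replace $u_x(\ell')$ by $u_{x'}(\ell')$,
where $\ell'$ is the bin's present level. Such a step is
$$v=u_x(\ell')-u_{x'}(\ell'),$$
and $g\cdot v\le\delta(x)$ by Lemma~\ref{lem:drop}.

We thus obtain a walk from $0$ that passes through all the points (\ref{eq:z}).
Each step $v$ is an integer vector. If it ends at $z$, and $x$ is the profile
before the current item, then
\begin{equation}\label{eq:walk}
\|v\|\le3\sqrt2,\qquad \nabla\Phi(x)\cdot v\le\delta(x),\qquad
\|z-x\|\le\sqrt2\,(k+1).
\end{equation}
We now apply the following form of the cycling theorem~\cite{AH05,BL70}.

\begin{lemma}\label{lem:cycle}
Let $\rho\ge1$ and $\theta>0$. Consider a walk from $0$ whose steps are vectors in
$\Z^d$ of norm at most $\rho$. Suppose that each step $v$ ends at a point $z$ with
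$z\cdot v\le\theta$. Then all points of the walk have norm at most
$(\theta/\rho)(3\rho)^d$.
\end{lemma}

{\bf Proof.}
Let $F$ range over the finitely many subspaces spanned by integer vectors of norm
at most $\rho$, including $\{0\}$. Let $\det F$ be the covolume of the lattice
$F\cap\Z^d$ in $F$, with $\det\{0\}=1$. Its square is a positive integer, and
$\det F\le\rho^{\dim F}$ by Hadamard's inequality. Put
$$R_F=\frac{\theta}{\rho}\cdot\frac{(3\rho)^{\dim F}}{\det F},\qquad
\Psi(z)=\max_F\left(\dist(z,F)^2+R_F^2\right).$$
Then $\theta/\rho\le R_F\le(\theta/\rho)(3\rho)^d$ and $\|z\|^2\le\Psi(z)$. So it
suffices to show that no step increases $\Psi$.

Let the step $v$ end at $z$, and let $F$ attain the maximum in $\Psi(z)$. Write
$z=z'+z''$ with $z'\in F$ and $z''\perp F$. If $z''\cdot v\le0$, then
$\dist(z-v,F)\ge\dist(z,F)$, and so $\Psi(z-v)\ge\Psi(z)$ as required.

Suppose instead that $z''\cdot v>0$. Comparing $F$ with $\{0\}$ gives
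$\|z'\|\le R_F$, and hence $z''\cdot v\le\theta+\rho R_F\le2\rho R_F$. Also
$v\notin F$. Let $G=F+\R v$ and $\eta=\dist(v,F)\le\rho$. We have
$\dist(z,G)^2=\dist(z,F)^2-(z''\cdot v)^2/\eta^2$, so comparing $F$ with $G$ gives
$$\eta^2R_G^2\le\eta^2R_F^2+(z''\cdot v)^2\le5\rho^2R_F^2.$$
On the other hand, $(F\cap\Z^d)+\Z v$ is a sublattice of $G\cap\Z^d$, so
$\det G\le\eta\det F$. This gives $\eta R_G\ge3\rho R_F$, a contradiction.
$\square$

\smallskip
For SS we have $\nabla\Phi(x)=x$, so (\ref{eq:walk}) gives
$z\cdot v\le1+6(k+1)\le13k$. Lemma~\ref{lem:cycle} with $\rho=3\sqrt2$ now gives
$\|z\|\le4k(9\sqrt2)^d$. Since $d\,(162/169)^d\le1/(e\ln(169/162))<9$, we have
$\sqrt d\,(9\sqrt2)^d\le3\cdot13^d$. By (\ref{eq:z}), the number of partial bins
of SS is always
$$\|x\|_1\le\sqrt d\,\|z\|+2k\le(12\cdot13^d+2)k\le13^Bk.$$
The waste is at most the number of partial bins, and the theorem follows.
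$\square$

\section{Proof of Theorem~\ref{thm:lower}}

Let $m=\lfloor B/51200\rfloor-1$, $\eps=2^{-m}$ and $K=2^{m/3}$. We shall give
each item a value in the plane, and follow the total value $V$ of the items in the
algorithm's partial bins. The list comes in rounds, each with two possible
endings. In a round the algorithm can move $V$ only in a direction almost
perpendicular to $V$, and the two endings lead to points about distance 1 apart.
One of them therefore increases $\|V\|^2$ by a constant.

\smallskip
{\bf The sizes.}
We use the following {\em columns}, each with a position, a kind and a set of
heights. For $c\in\{1,2\}$ and $0\le i\le m$ there are
\begin{itemize}
\item an {\em even} column $E_{c,i}$ at position $2i+(c-1)(2m+2)$, of kind 1, with
heights $0,1$;
\item an {\em odd} column $O_{c,i}$ at the next position, of kind 0, with heights
$0,1,2,3$.
\end{itemize}
There are also two {\em reference} columns $R_0$ and $R_1$ at position 0, of kinds
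3 and 7, each with heights $0,3$. For each column $C$ and each of its heights $a$,
the {\em light item} $(C,a)$ has size
$$\lceil0.3B\rceil+a+8\,\mathrm{kind}(C)+128\,\pos(C).$$
These $12m+16$ sizes are distinct. Sums of two elements of $\{0,1,3,7\}$ are
distinct and less than 16. Hence the total size of two light items determines the
sum of their heights, their two kinds, and the sum of their positions.

A {\em switch} $(P,Q,a)$ involves an odd column $P$ and a column $Q$ with two
heights $0$ and $\ell$. Its {\em first pair} is $\{(P,a+\ell),(Q,0)\}$ and its
{\em second pair} is $\{(P,a),(Q,\ell)\}$. The two pairs have the same total size.
Each $P=O_{c,i}$ has three {\em short} switches
$$(P,E_{c,i},0),\qquad(P,E_{c,i+1},1),\qquad(P,E_{c,i+1},2)$$
and two {\em long} switches $(P,R_0,0)$ and $(P,R_1,0)$. Here and below, the index
$m+1$ is to be read as $m$.

The {\em ticket} of a switch is an item that completes either pair to a full bin.
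By the previous remark on total sizes, different switches have tickets of
different sizes. The {\em lid} of a light item is an item that completes it to a
full bin. Our lists contain only light items, tickets and lids. A full bin is
{\em regular} if it holds a light item and its lid, or a ticket and one of the two
pairs of its switch. Other full bins are {\em irregular}.

We identify a multiset of items with its vector of multiplicities. For a switch
$\sigma$, let $d_\sigma$ be its first pair minus its second pair. A
{\em valuation} is a linear function $f$ of such vectors that vanishes on a light
item plus its lid, and on a ticket plus its first pair. Its values on light items
can be chosen freely and determine the rest. On a regular bin, $f$ equals $0$ or
$-f(d_\sigma)$, where $\sigma$ is the switch of the bin's ticket.

\begin{lemma}\label{lem:penalty}
The valuation $\psi(C,a)=\pos(C)^2$ is zero on regular bins and at least 1 on
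irregular bins.
\end{lemma}

{\bf Proof.}
The first claim holds because $\psi(d_\sigma)=0$. Light items, tickets and lids
have sizes within $0.02B$ of $0.3B$, $0.4B$ and $0.7B$, and at most three items
fit in a bin. So a full bin holds either a lid and a light item, in which case it
is regular, or a ticket and two light items.

In the latter case let the switch be $(P,Q,a)$. The light items lie in columns
$P'$ and $Q'$ that have the same kinds as $P$ and $Q$ and the same sum of
positions. If $P'=P$ and $Q'=Q$, the bin is regular, because the sum of the
heights is fixed and $Q$ has only two heights. This is always so when $Q$ is a
reference column. In the remaining case $|\pos(P)-\pos(Q)|=1$, and the positions
of $P'$ and $Q'$ are $\pos(P)+2j$ and $\pos(Q)-2j$ for an integer $j\ne0$. The bin
then has value $8j^2\pm4j\ge4$. $\square$

\smallskip
The next lemma shows that any direction in the plane can be selected, to
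exponential precision, by a choice of long switches.

\begin{lemma}\label{lem:direction}
There is an $\R^2$-valued valuation $\pi$, of norm at most $3$ on each item and at
most $3\eps$ on each regular bin, with the following property. For every unit
vector $\theta\in\R^2$ there are a set $S$ of $8(m+1)$ switches, a real valuation
$f$, and a real linear combination $w^*$ of the $d_\sigma$, $\sigma\in S$, such
that
\begin{enumerate}
\item[\rm(i)] $f(d_\sigma)=0$ for $\sigma\in S$, and
$|f-\theta\cdot\pi|\le24\eps$ on each item;
\item[\rm(ii)] $\|w^*\|_1\le6$ and $\|\pi(w^*)\|\ge1-8\eps$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Given numbers $\xi_{c,i}$ and $\rho$, define a valuation $f_{\xi,\rho}$ as
follows. Items of height 0 have value 0. The item $(E_{c,i},1)$ has value
$\xi_{c,i}$, and $(R_b,3)$ has value $b\rho$. For $a\ge1$, the item $(O_{c,i},a)$
has value $\xi_{c,i}+(a-1)\xi_{c,i+1}$. This valuation is linear in $(\xi,\rho)$,
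and its absolute value on any item is at most $3\|(\xi,\rho)\|_\infty$. It
vanishes on $d_\sigma$ for all short switches. For the long switch
$\sigma=(O_{c,i},R_b,0)$,
\begin{equation}\label{eq:long}
f_{\xi,\rho}(d_\sigma)=\xi_{c,i}+2\xi_{c,i+1}-b\rho.
\end{equation}
Define $\pi$ by letting $\theta\cdot\pi$, for every $\theta$, be the valuation
with $\xi_{c,i}=(-1/2)^i\theta_c$ and $\rho=0$. For a unit vector $\theta$, the
value (\ref{eq:long}) is then 0 if $i<m$, and has absolute value at most $3\eps$
if $i=m$. This proves the bounds on $\pi$.

Now fix a unit vector $\theta$. Let $\rho=8\eps$ and let $N_c$ be an integer
nearest to $\theta_c/\rho$, so that $|N_c|\le2^{m-3}$. The numbers with $m$ digits
in base $-2$ form an interval of integers that contains $\pm2^{m-2}$. So we can
write $N_c=\sum_{i<m}b_{c,i}(-2)^i$ with $b_{c,i}\in\{0,1\}$. Put $b_{c,m}=0$. Let
$S$ consist of all short switches and the long switches
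$(O_{c,i},R_{b_{c,i}},0)$.

Take $f=f_{\xi,\rho}$ with $\xi_{c,i}=\rho\sum_{j=i}^{m}b_{c,j}(-2)^{j-i}$. Then
(\ref{eq:long}) vanishes for the long switches in $S$. The differences
$\zeta_i=\xi_{c,i}-(-1/2)^i\theta_c$ satisfy $|\zeta_0|\le\rho/2$ and
$\zeta_{i+1}=(\rho b_{c,i}-\zeta_i)/2$ for $i<m$. Hence $|\zeta_i|\le\rho$ for all
$i$, and (i) follows.

For (ii), define the vectors
$$U_b=(R_b,3)-(R_b,0),\qquad Y_{c,i}=(E_{c,i},1)-(E_{c,i},0)-U_0/3.$$
Take $d_\sigma$ for the long switch of $O_{c,i}$ that lies in $S$, and subtract
$d_\sigma$ for its three short switches. The result is
$Y_{c,i}+2Y_{c,i+1}-b_{c,i}(U_1-U_0)$. Modulo the span of the $d_\sigma$,
$\sigma\in S$, we therefore have $3Y_{c,m}\equiv0$, and then
$Y_{c,0}\equiv N_c(U_1-U_0)$. So
$$w^*=\rho\,(N_2Y_{1,0}-N_1Y_{2,0})$$
lies in the span. Since $|\rho N_c|\le1$, we have $\|w^*\|_1\le16/3$. Finally,
$\pi(w^*)=\rho(N_2,-N_1)$ has norm at least $1-\rho$. $\square$

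\smallskip
{\bf The rounds.}
Given $\theta$, write $w^*=\sum_{\sigma\in S}\lambda_\sigma d_\sigma$. An
{\em offer} of $\sigma$ consists of its ticket and one of its pairs: the first
pair if $\lambda_\sigma\ge0$, and the second otherwise. The {\em gain} of the
offer is the offered pair minus the other pair. Schedule an offer of $\sigma$ at
each time $\tau\in(0,1]$ at which $|\lambda_\sigma|\tau$ is a positive integer,
and order the offers by time.

The total gain of any initial segment of the offers has the form
$\tau w^*+\sum_{\sigma\in S}\mu_\sigma d_\sigma$, with $0\le\tau\le1$ and
$|\mu_\sigma|\le1$. Its coordinates are thus at most $6+8(m+1)\le B$ in absolute
value. The total gain $w$ of all the offers satisfies
\begin{equation}\label{eq:w}
\|\pi(w)\|\ge1-8\eps-24(m+1)\eps\ge1-B\eps.
\end{equation}
Let $T$ consist of $B$ copies of each light item. A {\em round} in direction
$\theta$ consists of $T$, then the offers, and then one of two endings. Ending 0
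consists of the lids of $T$, and ending 1 of the lids of $T+w$. Each ending has at
most $B^2$ items.

Either version of the round can be packed into regular bins with width at most
$B^2$. For ending 0, pack each offer by itself and each item of $T$ with its lid.
For ending 1, after each offer arrives, group its ticket with two ungrouped light
items that have already arrived and that form the pair not offered. The ungrouped
light items are then $T$ plus the gain so far. Their multiplicities stay between
$0$ and $2B$, so the grouping is always possible. The items $T+w$ left at the end
are grouped with their lids. Every partial bin contains an item that is not yet
grouped, so the width is at most $2B(12m+16)+3\le B^2$.

\smallskip
{\bf The adversary.}
Let $q=\lfloor k/B^2\rfloor$. Let $\mathcal L$ be the set of lists obtained by
concatenating finitely many rounds and replacing each item by $q$ consecutive
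copies. Each such list has a packing into regular bins of width at most $k$. In
what follows, items and bins are counted in units of $q$.

For $L\in\mathcal L$, let $p(L)$ be the expected multiset of items in partial bins
after $A$ has packed $L$. Let $V(L)=\pi(p(L))$, and let $\beta(L)$ be the expected
number of irregular bins. Suppose, for a contradiction, that $\|p(L)\|_1\le K$ for
all $L\in\mathcal L$. Then $\|V(L)\|\le3K$.

The items of $L$ have total $\psi$-value 0, so Lemma~\ref{lem:penalty} gives
$\beta(L)\le-\psi(p(L))\le B^2K$. We can therefore choose $L_0\in\mathcal L$ with
$\beta(L_0)>\sup\beta-\eps$. Since $A$ is on-line, any further rounds create fewer
than $\eps$ irregular bins in expectation.

Let $L$ consist of $L_0$ and any number of further rounds, and choose a unit
vector $\theta$ with $V(L)=\|V(L)\|\theta$. For $y\in\{0,1\}$, let $L^y$ be $L$
followed by the round in direction $\theta$ with ending $y$. Put
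$\Delta^y=V(L^y)-V(L)$.

First we bound $\theta\cdot\Delta^y$. The vector $p(L^y)-p(L)$ equals the items of
the round minus the expected contents of the bins that become full during it.
Apply the valuation $f$ of Lemma~\ref{lem:direction}. The items of the round have
total value 0. A bin that becomes full has value 0 unless it is irregular, or is
regular and has a ticket whose switch is outside $S$. Bins of the first sort have
absolute value at most 10, and their expected number is at most $\eps$. Bins of
the second sort have absolute value at most $3\eps+72\eps$. Their tickets were in
partial bins when the round began, so their expected number is at most $K$.
Passing from $f$ to $\theta\cdot\pi$ changes the value of $p(L^y)-p(L)$ by at most
$48K\eps$. Hence
\begin{equation}\label{eq:perp}
|\theta\cdot\Delta^y|\le10\eps+75K\eps+48K\eps\le133K\eps.
\end{equation}

Next we compare the endings. The algorithm behaves identically on $L^0$ and $L^1$
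until the endings begin, and the total $\pi$-values of the endings differ by
$\pi(w)$. At most $B^2$ bins become full during an ending, so their expected total
$\pi$-value has norm at most $3B^2\eps+9\eps$. By (\ref{eq:w}), for large $B$,
$$\|\Delta^1-\Delta^0\|\ge1-B\eps-2(3B^2+9)\eps\ge2/3.$$
Thus $\|\Delta^y\|\ge1/3$ for some $y$. Since $K^2\eps=2^{-m/3}$, it follows from
(\ref{eq:perp}) that, for large $B$,
$$\|V(L^y)\|^2\ge\|V(L)\|^2-798K^2\eps+\tfrac19\ge\|V(L)\|^2+\tfrac1{10}.$$
We can repeat this indefinitely, which contradicts $\|V\|\le3K$.

Return now to ordinary units. For some $L\in\mathcal L$, the expected number of
items in partial bins exceeds $qK$. Each partial bin holds at most three items and
wastes at least $1/B$, and $OPT(L)=s(L)/B$. Therefore
$$E[A(L)]-OPT(L)\ge\frac{qK}{3B}\ge\frac{2^{m/3}}{6B^3}\,k,$$
which proves the theorem. $\square$

\section{Proofs of Theorem~\ref{thm:powers} and Corollary~\ref{cor:average}}

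We need a substitute for Lemma~\ref{lem:cycle}. The function
$\Phi(x)=\sum_h\alpha_h|x_h|^r$ is strictly convex and continuously
differentiable, and its sublevel sets are compact.

\begin{lemma}\label{lem:cycle2}
For every finite $\mathcal V\subset\R^d$ there is a $\theta>0$ with the following
property. Let $0<\lambda\le1$, and consider a walk from $0$ with steps
$\lambda v$, $v\in\mathcal V$. Suppose that each step $\lambda v$ ends at a point
$z$ with $\nabla\Phi(z)\cdot v\le\theta$. Then $\Phi\le1$ at all points of the
walk.
\end{lemma}

{\bf Proof.}
We may assume that $\mathcal V$ contains a nonzero vector. Let $\Omega$ be a
sublevel set of $\Phi$ that contains $y+\lambda v$ whenever $\Phi(y)\le1$,
$0\le\lambda\le1$ and $v\in\mathcal V$. Let $F$ range over the subspaces spanned
by subsets of $\mathcal V$. Let $M$ be the largest value of
$\mathrm{diam}(\Omega)/\dist(v,F)$ with $v\in\mathcal V\setminus F$.

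The function $D(y,y')=\Phi(y)-\Phi(y')-\nabla\Phi(y')\cdot(y-y')$ is continuous,
and it is positive for $y\ne y'$. By compactness,
$$\eta(\gamma)=\max\bigl\{(\nabla\Phi(y')-\nabla\Phi(y))\cdot v:\
y,y'\in\Omega,\ v\in\mathcal V,\ D(y,y')\le\gamma\bigr\}$$
tends to 0 with $\gamma$. Put $\gamma_d=1$. For $j=d-1,\dots,0$ choose
$0<\gamma_j\le\gamma_{j+1}/2$ with $M\eta(\gamma_j)\le\gamma_{j+1}/4$. Let
$\theta=\gamma_0/(4M)$.

Let $z_F$ minimize $\Phi$ on $z+F$, so that $\nabla\Phi(z_F)\perp F$, and put
$$\Psi(z)=\max_F\left(\Phi(z_F)+\gamma_{\dim F}\right).$$
Then $\Phi\le\Psi$ and $\Psi(0)\le1$. We show by induction that no step increases
$\Psi$. Let the step $\lambda v$ end at $z$. By induction $z\in\Omega$, and so all
the points $z_F$ lie in $\Omega$. Let $F$ attain the maximum in $\Psi(z)$, and put
$j=\dim F$ and $\beta=\nabla\Phi(z_F)\cdot v$. If $\beta\le0$, convexity gives
$\Phi\ge\Phi(z_F)-\lambda\beta\ge\Phi(z_F)$ on $z-\lambda v+F$. Hence
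$\Psi(z-\lambda v)\ge\Psi(z)$.

Suppose instead that $\beta>0$. Comparing $F$ with $\{0\}$ gives
$D(z,z_F)=\Phi(z)-\Phi(z_F)\le\gamma_j$, so $\beta\le\theta+\eta(\gamma_j)$. Also
$v\notin F$. For $G=F+\R v$ we have $z_F-z_G\in F+\mu v$ with $|\mu|\le M$.
Comparing $F$ with $G$ and using convexity, we get
$$\frac{\gamma_{j+1}}2\le\gamma_{j+1}-\gamma_j\le\Phi(z_F)-\Phi(z_G)\le M\beta
\le\frac{\gamma_0+\gamma_{j+1}}4,$$
which is impossible because $\gamma_0<\gamma_{j+1}$. $\square$

\smallskip
{\bf Proof of Theorem~\ref{thm:powers}.}
Let $\mathcal V$ be the set of integer vectors of norm at most $3\sqrt2$, and take
$\theta$ from Lemma~\ref{lem:cycle2}. Scale the walk of Section~\ref{sec:upper} by
$\lambda=1/(Ck)$, where $C\ge1$ is to be chosen. By convexity,
$\delta(x)\le\max_u(\nabla\Phi(x+u)-\nabla\Phi(x))\cdot u$. Since $\nabla\Phi$ is
positively homogeneous, (\ref{eq:walk}) gives
$$\nabla\Phi(\lambda z)\cdot v\le
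\max_u\bigl(\nabla\Phi(\lambda x+\lambda u)-\nabla\Phi(\lambda x)\bigr)\cdot u
+\bigl(\nabla\Phi(\lambda z)-\nabla\Phi(\lambda x)\bigr)\cdot v.$$
All arguments of $\nabla\Phi$ here lie within distance $9/C$ of the point at which
the scaled step starts. Now $\nabla\Phi$ is uniformly continuous on compact sets.
So we can fix $C$, depending only on $\Phi$, such that the right side is at most
$\theta$ for every step that starts in $\{\Phi\le1\}$.

If the scaled walk ever left this set, the part of it up to and including the
first exit would contradict Lemma~\ref{lem:cycle2}. Hence $\|z\|=O(k)$ throughout,
and $\|x\|_1=O(k)$ by (\ref{eq:z}). $\square$

\smallskip
For the corollary it remains to bound $\omega(L)$. Let $N_t\in\Z^B$ count the
first $t$ items by size.

\begin{lemma}\label{lem:track}
If $Y_0=0$ and $Y_t-Y_{t-1}\in\Lambda$ for $1\le t\le n$, then
$\omega(L)\le\max_t\|N_t-Y_t\|_1+O(1)$, with a constant that depends only on $B$.
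\end{lemma}

{\bf Proof.}
Write $Y_t=\sum_by_b(t)\,b$, where $b$ ranges over the finitely many contents of a
full bin and each $y_b$ is nonnegative and nondecreasing. Line up bins, each
divided into slots according to some $b$, so that for every $t$ an initial segment
of the line has exactly $\lfloor y_b(t)\rfloor$ bins of each type $b$. Extend the
line until there are enough slots for all items. For each size, put its $j$th item
in its $j$th slot.

A bin that is partial at time $t$ either lies in the segment for $t$ and has a
vacant slot, or lies beyond it and has an occupied slot. The number of such slots
is $\|N_t-\sum_b\lfloor y_b(t)\rfloor b\|_1$. $\square$

\smallskip
{\bf Proof of Corollary~\ref{cor:average}.}
For (a), let $Y_t$ be the sum of the conditional probability vectors of the first
$t$ items. Then $N_t-Y_t$ is a martingale with $E\|N_n-Y_n\|^2\le n$, and Doob's
inequality gives $E\max_t\|N_t-Y_t\|_1\le2\sqrt{Bn}$.

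For (b), cut the list into blocks of length $\ell=\lceil C'\log n\rceil$, with
$C'$ large in terms of the distribution. By Hoeffding's inequality, with
probability $1-O(1/n)$ the count vectors of all complete blocks lie in $\Lambda$.
In that event take $Y_t=N_{\ell\lfloor t/\ell\rfloor}$, so that
$\|N_t-Y_t\|_1\le\ell$. Otherwise use $\omega(L)\le n$.

In both cases Lemma~\ref{lem:track} and Theorem~\ref{thm:powers} complete the
proof. $\square$

\section{Proof of Theorem~\ref{thm:space}}

Let $L_t$ consist of the first $t$ items, and put
$$I_t=\max_{0\le\tau\le t}\bigl(B\cdot OPT_\kappa(L_\tau)-s(L_\tau)\bigr).$$
Algorithm $A_\kappa$ passes the $t$th item to SS, followed by $I_t-I_{t-1}$
imaginary items of size 1. It packs each real item where SS does. We bound the
width of this augmented list.

Let $P$ attain $OPT_k(L)$, and let $\Delta=OPT_k(L)-OPT_\kappa(L)\ge0$. Call a bin
of $P$ {\em finished} once it has received all its real items. Let $f_t$ be the
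number of finished bins after $t$ items, and let $G_t$ be their total empty space.
Then
$$f_t-\Delta\le OPT_\kappa(L_t)\le f_t+k.$$
The upper bound comes from restricting $P$ to $L_t$. For the lower bound, pack
$L_t$ in $OPT_\kappa(L_t)$ bins, and pack the remaining items, grouped as in $P$,
in $OPT_k(L)-f_t$ new bins. This packing is allowed in the definition of
$OPT_\kappa(L)$. We also have $0\le s(L_t)-(Bf_t-G_t)\le kB$. Since $G_t$ is
nondecreasing, these bounds give
\begin{equation}\label{eq:imag}
G_t-(k+\Delta)B\le I_t\le G_t+kB.
\end{equation}

Pack the augmented list off-line as follows. Real items go where they are in $P$.
Imaginary items fill the empty space of the bins of $P$, in the order in which
these bins finish, and any left over go into new bins.

Consider a moment at which $t$ real items and $I$ imaginary items have arrived.
Then $I_{t-1}\le I\le I_t$ and $G_t\le G_{t-1}+B$, so (\ref{eq:imag}) gives
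$|I-G_t|\le(k+\Delta+1)B$. At most $k$ bins have some but not all of their real
items. Any other partial bin is either finished and still lacks an imaginary item,
or holds only imaginary items. There are at most $|I-G_t|$ such bins. The width is
therefore at most $k+(k+\Delta+1)B\le3B(k+\Delta)$.

Finally, $(s(L)+G_n)/B=OPT_k(L)$. Theorem~\ref{thm:upper} and (\ref{eq:imag}) give
$$A_\kappa(L)\le\frac{s(L)+I_n}{B}+3B\,13^B(k+\Delta)
\le OPT_\kappa(L)+(1+3B\,13^B)(k+\Delta),$$
which implies the stated bound. $\square$

\end{document}
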